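\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\amar}{\alpha_{\mathrm{MAR}}}
\newcommand{\aseq}{\alpha_{\mathrm{seq}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Worst-case type I error of jump-to-reference conditional mean imputation when data are missing at random at the level of the trial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Reference-based imputation can be combined with Rubin's variance or with a smaller frequentist variance, e.g.\ from the jackknife, and the choice is disputed. The case for the latter treats patients as independent. However, missing at random (MAR) also allows one patient's follow-up to depend on the observed outcomes of others. In this article, we study type I error under all such mechanisms, in trials without baseline covariates. For one follow-up visit, a complete control arm and identically distributed outcomes with finite variance, we characterize every limit law that MAR permits. With equal allocation and a nominal one-sided level of 2.5\%, the asymptotic type I error with Rubin's variance is then below 3.3\% however many active-arm outcomes are lost. With the jackknife it can exceed 6\% when at most a quarter are lost, and equals 100\% in the worst case if loss is unrestricted. As the permitted loss tends to zero, the worst excess error under MAR is asymptotically $\pi/2$ times that under optional stopping. For normal longitudinal outcomes with monotone dropout in the active arm, jump-to-reference imputation with common regression slopes and at least the complete-data variance has asymptotic error at most four times the nominal level. This bound holds for any fixed number of visits, on average over the regression coefficients. With arm-specific slopes, the error can instead approach one as visits are added.
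\end{abstract}

\section{Introduction}
Reference-based imputation (RBI) uses the control arm of a trial to impute outcomes that are missing after discontinuation of the active treatment \cite{Carpenter2013}. There is no agreement on which variance should accompany it. Rubin's variance is approximately information anchored \cite{Cro2019}, but it overstates the repeated sampling variance \cite{Seaman2014}, and so a frequentist variance has been recommended \cite{Bartlett2023}. Conditional mean imputation (CMI) with the jackknife provides one without Monte Carlo error \cite{Wolbers2022}. Critics reply that this variance can shrink as data are lost \cite{Cro2024}.

Yiu \cite{Yiu2023} implemented CMI by sequential linear regression (SLR) within each arm, in place of a mixed model for repeated measures (MMRM). The simulations in that article display the disputed phenomenon: under jump to reference (J2R), power was about 74\% with missing data and 62.5\% with complete data. Yiu asked for an information anchored version of CMI and suggested borrowing the standard error of the hypothetical estimator. Anchored standard errors can be computed with existing software \cite{rbmi}. The underlying question is what frequentist guarantee is obtained in return for their lower power.

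We answer this question by considering missing at random (MAR) as a property of the whole data set, which is how it was defined \cite{Rubin1976,Seaman2013}. For instance, efforts to retrieve outcomes may cease once the results look favorable. This mechanism is MAR, and like other forms of optional stopping it inflates type I error \cite{Armitage1969}. Sequential analysis does not settle the matter, because some MAR mechanisms cannot be realized by revealing data one value at a time \cite{Robins1997,Gill2008}. We are not aware of earlier results on what these mechanisms can do to a test in large samples.

In this article, we first consider one follow-up visit, with no covariates and a complete control arm. We prove a central limit theorem that identifies all the limit laws allowed by MAR. We deduce that Rubin's variance (if the active arm is at least a quarter of the size of the control arm) and the variance suggested in \cite{Yiu2023} keep type I error within a small multiple of the nominal level, whereas the jackknife does not. We also show that, when few outcomes can be lost, the worst MAR mechanisms are strictly worse than every sequential one. For normal longitudinal outcomes with monotone dropout, we then obtain bounds that do not depend on the number of visits and that hold on average over the regression coefficients. These concern regressions whose slopes are shared by the arms, and we show that no such bound holds for arm-specific SLR.

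Our upper bounds compare a test with the conditional mean of a complete-data statistic. This idea underlies stochastic curtailment \cite{Lan1982} and the factor of two for posterior predictive $p$-values \cite{Meng1994}. It has counterparts in option pricing \cite{Jourdain2001} and in the partition bound of query complexity \cite{Jain2010}. The particular statistic in Lemma~\ref{lem:line} comes from the method of images \cite{Lerche1986}. That adaptively chosen covariates can cause a regression error that grows with dimension is also known \cite{Lattimore2023}.

Sections~\ref{sec:setting} and~\ref{sec:ass} give the setting and assumptions, and Section~\ref{sec:cmi} describes the variances being compared. The results for one visit are stated in Section~\ref{sec:results}, proved in Section~\ref{sec:proofs} and translated into critical values in Section~\ref{sec:inference}. Section~\ref{sec:long} treats longitudinal outcomes, and Section~\ref{sec:disc} discusses limitations.

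\section{Setting}\label{sec:setting}
We consider a trial with $n$ patients in the active arm ($Z_i=1$) and $n_0$ in the control arm ($Z_i=0$), where $n/n_0\to\rho\in(0,\infty)$. Outcomes are scheduled at visits $j=1,\ldots,M$, larger values are better, and there are no baseline covariates. Let $\bm Y$ be the array of all scheduled outcomes, $R$ the random set of its entries that are observed, and $\bm Y_r$ the entries in a set $r$. Active-arm patients with a missing outcome are regarded as having discontinued treatment.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
\[
m(x)=\frac{\Phi(-x)}{\phi(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy
\]
for Mills' ratio. This function is decreasing, with $m(0)=\sqrt{\pi/2}$, $m(x)\le 1/x$ for $x>0$ and $xm(x)\to1$ as $x\to\infty$. Tests are one-sided, with critical value $z>0$ and nominal level $\alpha=\Phi(-z)$. The symbols $N,N',N''$ denote standard normal variables that are independent of each other and of everything else.

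\section{Assumptions}\label{sec:ass}
\begin{assumption}[Trial-level MAR]\label{a:mar}
$P(R=r\mid\bm Y)=p_r(\bm Y_r)$ for measurable functions $p_r\ge0$ that satisfy $\sum_rp_r(\bm y_r)=1$ for every array $\bm y$.
\end{assumption}
This is ``everywhere MAR'' \cite{Seaman2013} applied to the whole array. We call $(p_r)$ a mechanism. The assumption includes the usual case where each patient's missingness depends only on that patient's observed data.

We call a mechanism \emph{sequential} if outcomes are revealed one at a time, no revealed outcome is discarded, and each decision on what to reveal or whether to stop uses only the revealed outcomes and independent randomization. Such mechanisms satisfy Assumption~\ref{a:mar}, because every sequence of decisions that ends in $r$ has a probability that depends only on $\bm Y_r$.

\begin{assumption}[No treatment effect]\label{a:null}
The patients' outcome vectors are independent and identically distributed across both arms. The final outcome has mean $\mu$ and variance $\sigma^2\in(0,\infty)$.
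\end{assumption}
The outcome need not be continuous. Under this assumption the reference distribution is the correct one, so the errors studied below are not caused by a wrong choice of reference.

\begin{assumption}[Loss is confined to the active arm]\label{a:cap}
The control arm is completely observed. The fraction $U_n$ of active-arm patients whose final outcome is missing is at most $u_0$, where $0<u_0\le1$.
\end{assumption}
This isolates the outcomes that are imputed by reference to another arm. Theorem~\ref{thm:long}(b) allows loss in both arms.

\section{CMI and its variance estimators}\label{sec:cmi}
Until Section~\ref{sec:long}, let $M=1$. Write $Y_1,\ldots,Y_n$ for the active-arm outcomes, regard $R$ as a subset of $\{1,\ldots,n\}$, and let $\overline Y^0$ be the control mean. CMI under J2R replaces each missing outcome by $\overline Y^0$, which gives the estimator $\hat\theta=n^{-1}\sum_{i\in R}(Y_i-\overline Y^0)$. Hence
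\[
\frac{\sqrt n\,\hat\theta}{\sigma}=S_n-(1-U_n)G_n,\qquad
S_n=\frac{\sum_{i\in R}(Y_i-\mu)}{\sigma\sqrt n},\qquad
G_n=\frac{\sqrt n(\overline Y^0-\mu)}{\sigma}.
\]
The test rejects when $\hat\theta>z\,\SE$. We say that the standard error $\SE$ has \emph{variance function} $v$ if $v$ is continuous on $[0,u_0]$ and $n\,\SE^2/\sigma^2-v(U_n)\to0$ in probability along every sequence of mechanisms allowed by our assumptions. Four choices are of interest:
\begin{align*}
v_J(u)&=(1-u)+\rho(1-u)^2 &&\text{(the jackknife)},\\
v_R(u)&=1+\rho+u+\rho u^2 &&\text{(Rubin's rules with infinitely many imputations)},\\
v_H(u)&=\rho+1/(1-u) &&\text{(the variance of the hypothetical estimator, for $u_0<1$)},\\
v_C(u)&=1+\rho &&\text{(the complete-data formula with the control-arm variance)}.
\end{align*}
In $v_R$, the term $1+\rho$ is the within-imputation variance, $u$ comes from the imputed errors, and $\rho u^2$ comes from the posterior draw of the control mean.

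These familiar limits remain valid under trial-level MAR. For the jackknife, put $d_i=\ind(i\in R)(Y_i-\overline Y^0)$ and let $\hat\sigma_0^2$ be the control-arm sample variance. Deleting each patient in turn gives
\[
\SE^2=\frac{n+n_0-1}{n+n_0}\left\{\frac{\sum_{i=1}^n(d_i-\hat\theta)^2}{(n-1)^2}+\frac{(1-U_n)^2\hat\sigma_0^2}{n_0-1}\right\}.
\]
By Lemma~\ref{lem:ign} below, $n^{-1}\sum_{i\in R}(Y_i-\mu)$ and $n^{-1}\sum_{i\in R}\{(Y_i-\mu)^2-\sigma^2\}$ tend to zero in mean, uniformly over mechanisms. This gives $v_J$. The other variance estimators involve the active arm only through $U_n$ and the same two averages.

Finally, let
\[
\amar(v,u_0)=\limsup_{n\to\infty}\ \sup\ P(\hat\theta>z\,\SE),
\]
where the supremum is over all mechanisms satisfying Assumptions~\ref{a:mar} and~\ref{a:cap}. Define $\aseq(v,u_0)\le\amar(v,u_0)$ by allowing only sequential mechanisms. Our bounds on these quantities hold for every outcome distribution and every standard error with variance function $v$.

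\section{Worst-case type I error}\label{sec:results}
Let $\cL(u_0)$ be the set of laws of $(U,S,G)$ on $[0,u_0]\times\mathbb R^2$ such that
\begin{equation}\label{eq:L}
(S+\sqrt U N,\;G)\sim\cN(0,1)\otimes\cN(0,\rho).
\end{equation}
In words, imputing the missing outcomes from their true distribution restores the complete-data limit. Our first result states that MAR implies nothing else.

\begin{theorem}[Central limit theorem under trial-level MAR]\label{thm:clt}
Let $M=1$ and suppose Assumptions~\ref{a:mar}--\ref{a:cap} hold. For every sequence of mechanisms, $(U_n,S_n,G_n)$ is tight and all its subsequential limit laws belong to $\cL(u_0)$. Conversely, for any outcome distribution satisfying Assumption~\ref{a:null}, every law in $\cL(u_0)$ is the limit under some sequence of mechanisms.
\end{theorem}

To compare variance functions, define the lines
\[
\ell_k(u)=\sqrt{1+\rho}+\frac{(k-1-2\rho)u}{2\sqrt{1+\rho}},\qquad k\ge0.
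\]
They are positive on $[0,1]$. The function $\sqrt{v_J}$ is the geometric mean of two affine functions, so it is concave, and $\ell_0$ is its tangent at zero. Thus $k$ measures how far a standard error departs from the frequentist one as data begin to be lost.

\begin{theorem}[Protection against data-dependent loss]\label{thm:protect}
Let $M=1$ and suppose Assumptions~\ref{a:mar}--\ref{a:cap} hold.
\begin{enumerate}
\item[(a)] If $k>0$ and $\sqrt v\ge\ell_k$ on $[0,u_0]$, then
\begin{equation}\label{eq:bound}
\amar(v,u_0)\le\alpha+\phi(z)\,m(kz).
\end{equation}
If the outcomes are normal, $\rho=n/n_0$ and $\SE=\sigma\sqrt{v(U_n)/n}$, the right-hand side bounds the type I error at every sample size. If in addition $k\ge1$ and $\sigma$ is replaced by $\hat\sigma_0$, the type I error is at most $2P(t_{n_0-1}>z)$, where $t_{n_0-1}$ has Student's distribution.
\item[(b)] If $k>0$, $\sqrt v\ge\ell_k$ on $[0,u_0]$ and $\sqrt{v(u)}=\ell_k(u)+o(u)$ as $u\to0$, then $\amar(v,u_0)/\alpha$ and $\aseq(v,u_0)/\alpha$ both tend to $1+1/k$ as $\alpha\to0$.
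\item[(c)] For the jackknife, $\aseq(v_J,u_0)/\alpha\to\infty$ as $\alpha\to0$ for every $u_0>0$. Moreover, $\aseq(v_J,1)=1$ for every $\alpha$.
\end{enumerate}
\end{theorem}

When $k=2(1+\rho)$, we have $\ell_k(u)^2=1+\rho+u+u^2/\{4(1+\rho)\}$. Parts (a) and (b) therefore apply with this $k$ to $v_H$, and to $v_R$ whenever $\rho\ge1/4$. They apply to $v_C$ with $k=1+2\rho$. With equal allocation, the limiting inflation factors are $5/4$ for Rubin's variance, $4/3$ for the complete-data variance and infinity for the jackknife.

The next result shows that none of these variances removes the inflation entirely. It also shows that optional stopping is not the worst case.

\begin{theorem}[Square root law]\label{thm:sqrt}
Let $M=1$ and suppose Assumptions~\ref{a:mar}--\ref{a:cap} hold. Fix $z$, and let $v$ be Lipschitz near zero with $v(0)=1+\rho$. Let $f=u_0/(1+\rho-\rho u_0)$, which is the largest permitted fraction of missing information. As $u_0\to0$,
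\[
\amar(v,u_0)=\alpha+\phi(z)\sqrt{\frac{\pi f}{2}}+O(f),\qquad
\aseq(v,u_0)=\alpha+\phi(z)\sqrt{\frac{2f}{\pi}}+O(f).
\]
For the jackknife and every $u_0<1$,
\begin{equation}\label{eq:jack}
\amar(v_J,u_0)\ge\alpha+\sqrt f\,e^{-z^2/2}\,\Phi\!\left(z\,\frac{1-\sqrt{1-f}}{\sqrt f}\right).
\end{equation}
\end{theorem}

The mechanisms behind the lower bounds assign a calibrated probability to each deletion of about $nu_0$ outcomes that leaves the result just significant. They select on the result, and yet they are exactly MAR. Note also that, with $\rho=n/n_0$, the ratio $\hat\theta/\{\sigma\sqrt{v_J(U_n)/n}\}$ is the ordinary two-sample $z$-statistic of the observed data. The results for $v_J$ therefore also describe the standard analysis that ignores the mechanism.

\section{Justification for the results}\label{sec:proofs}
We begin with the usual ignorability property \cite{Rubin1976}.

\begin{lemma}\label{lem:ign}
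Under Assumption~\ref{a:mar}, let $F$ be an integrable function of $\bm Y$ and put $F_r=E[F\mid\bm Y_r]$. Then $E[F\mid R,\bm Y_R]=F_R$. In particular, $E[F_R]=E[F]$ and $E|F_R|^p\le E|F|^p$ for $p\ge1$.
\end{lemma}
\begin{proof}
For bounded $g$,
\[
E[Fg(\bm Y_r)\ind(R=r)]=E[Fg(\bm Y_r)p_r(\bm Y_r)]=E[F_rg(\bm Y_r)p_r(\bm Y_r)]=E[F_rg(\bm Y_r)\ind(R=r)].
\]
The last claim follows from Jensen's inequality.
\end{proof}
If $F$ is a sum of independent centered terms, one for each outcome, then $F_R$ is the sum of the observed terms. This gives the uniform convergence used in Section~\ref{sec:cmi}.

\subsection{Proof of Theorem~\ref{thm:clt}}
Take $\mu=0$ and $\sigma=1$. Lemma~\ref{lem:ign} gives $E[S_n^2]\le1$, and tightness follows. Let $X_n=n^{-1/2}\sum_{i=1}^nY_i$ and let $\psi$ be the characteristic function of $Y_1$. The same lemma gives
\[
E\big[e^{\mathrm i\xi X_n+\mathrm i\eta G_n}\big]=E\big[e^{\mathrm i\xi S_n+\mathrm i\eta G_n}\psi(\xi/\sqrt n)^{nU_n}\big].
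\]
The left-hand side tends to $e^{-\xi^2/2-\rho\eta^2/2}$, and $\psi(\xi/\sqrt n)^{nu}-e^{-u\xi^2/2}\to0$ uniformly over the possible values $u$ of $U_n$. Hence every subsequential limit satisfies \eqref{eq:L}.

For the converse, let $\nu_t=\cN(0,1-t)\otimes\cN(0,\rho)$ for $0\le t<1$, and define
\[
K_tw(x,g)=E\big[w\big((1-t)x+\sqrt{t(1-t)}\,N,\;g\big)\big].
\]
By normal conditioning, adding $\sqrt tN$ to the first coordinate transforms the measure $w\,d\nu_t$ into $(K_tw)\,d\nu_0$. Let $A$ be a finite subset of $(0,u_0)$, and let $w_t\ge0$ $(t\in A)$ be continuous functions with compact support such that
\begin{equation}\label{eq:slack}
\sup_{x,g}\sum_{t\in A}K_tw_t(x,g)<1.
\end{equation}
Exactly one law in $\cL(u_0)$ has $U\in A\cup\{0\}$ and equals $w_t\,d\nu_t$ on $\{U=t\}$ for each $t\in A$, because \eqref{eq:L} forces its part on $\{U=0\}$ to be $(1-\sum_tK_tw_t)\,d\nu_0$. We call such a law \emph{simple}. The converse follows from the next two lemmas by a diagonal argument.

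\begin{lemma}\label{lem:simple}
Every simple law is the limit law of $(U_n,S_n,G_n)$ under some sequence of mechanisms.
\end{lemma}
\begin{proof}
Put $k_t=n-\lfloor nt\rfloor$ and $s_r(\bm y)=n^{-1/2}\sum_{i\in r}y_i$. Call $\bm y_r$ \emph{regular} if
\[
\max_{i\in r}|y_i|\le\epsilon_n\sqrt n,\qquad
\Big|\frac1{|r|}\sum_{i\in r}y_i\Big|\le\epsilon_n,\qquad
\Big|\frac1{|r|}\sum_{i\in r}y_i^2-1\Big|\le\epsilon_n.
\]
Since the variance is finite, we can let $\epsilon_n\to0$ so slowly that $\bm Y_r$ is regular with probability tending to one for any fixed set $r$ of size $k_t$, $t\in A$. For $|r|=k_t$, define
\[
p_r=\binom n{k_t}^{-1}w_t\{s_r(\bm y),g\}\,\ind(\bm y_r\text{ is regular}),
\]
where $g$ is the value of $G_n$. This depends only on $\bm y_r$ and the control data. We give the remaining probability to the complete pattern, whose probability may depend on all the data. It remains to check that the $p_r$ above sum to at most one for \emph{every} $(\bm y,g)$ when $n$ is large.

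Replacing each $y_i$ with $|y_i|>\epsilon_n\sqrt n$ by zero leaves every regular $\bm y_r$ unchanged, so it cannot decrease the sum. We may therefore assume that $\max_i|y_i|\le\epsilon_n\sqrt n$. Put $x=n^{-1/2}\sum_{i=1}^ny_i$. By \eqref{eq:slack}, it suffices to show, for each $t\in A$ and every sequence of such $(\bm y,g)$, that
\begin{equation}\label{eq:claim}
\limsup_n\Big(E_r\big[w_t\{s_r(\bm y),g\}\ind(\bm y_r\text{ is regular})\big]-K_tw_t(x,g)\Big)\le0,
\end{equation}
where $E_r$ refers to a uniformly chosen set $r$ of size $k_t$.

Along subsequences on which the probability of regularity tends to zero, \eqref{eq:claim} holds because $w_t$ is bounded. Suppose instead that this probability is bounded away from zero. Let $m_1$ and $m_2$ be the means of $y_i$ and $y_i^2$ over all $n$ indices. The corresponding means over $r$ are unbiased for $m_1$ and $m_2$, with variances at most $m_2/k_t$ and $\epsilon_n^2m_2n/k_t$. Chebyshev's inequality gives $|m_2-1|\le\epsilon_n+O(\epsilon_n\sqrt{m_2})$. Hence $m_2\to1$, and in the same way $m_1\to0$. It follows that
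\[
\max_i(y_i-m_1)^2\Big/\sum_i(y_i-m_1)^2\to0.
\]
Under this condition, the standardized sum of a simple random sample is asymptotically normal when the sampling fraction has a limit in $(0,1)$ \cite{Hajek1960}. Since $|k_t/n-(1-t)|\,|x|\to0$, we obtain that $s_r(\bm y)-(1-t)x$ converges in distribution to $\cN\{0,t(1-t)\}$. The translates of the functions $w_t(\cdot,g)$ are uniformly bounded and equicontinuous. Therefore $E_r[w_t\{s_r(\bm y),g\}]-K_tw_t(x,g)\to0$, which proves \eqref{eq:claim}.

We have thus defined a mechanism for all large $n$. For bounded continuous $F$ and one fixed set $r$ of size $k_t$, symmetry and the ordinary central limit theorem give
\[
E[F(S_n,G_n)\ind(|R|=k_t)]=E\big[(Fw_t)\{s_r(\bm Y),G_n\}\ind(\bm Y_r\text{ is regular})\big]\to\int Fw_t\,d\nu_t.
\]
Every subsequential limit belongs to $\cL(u_0)$, so it is the given simple law.
\end{proof}

\begin{lemma}
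Simple laws are dense in $\cL(u_0)$ for weak convergence.
\end{lemma}
\begin{proof}
Let $(U,S,G)$ satisfy \eqref{eq:L}. For $0<\delta<1$, put
\[
U'=\delta\max(\lfloor U/\delta\rfloor-1,0),\qquad S'=S+\sqrt{U-U'}\,N',\qquad G'=\sqrt{1-\delta}\,G+\sqrt{\delta\rho}\,N''.
\]
Then $(U',S',G')$ satisfies \eqref{eq:L} and converges to $(U,S,G)$ as $\delta\to0$. The variable $U'$ takes finitely many values, all below $u_0$, and $U-U'\ge\delta$ when $U'>0$. On $\{U'=t\}$ with $t>0$, the law of $(S',G')$ is therefore a mixture of normal laws with variances bounded below, and it has a continuous density $w_t$ with respect to $\nu_t$.

Condition \eqref{eq:L} implies $\sum_tK_tw_t\le1$ almost everywhere. Multiply each $w_t$ by a continuous, compactly supported function with values in $[0,1-\eta]$, where $\eta>0$. The new sum $\sum_tK_tw_t$ is continuous and at most $1-\eta$ almost everywhere, so \eqref{eq:slack} holds. As the multiplier increases to one, the resulting simple laws converge in total variation to the law of $(U',S',G')$.
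\end{proof}

\subsection{Proof of Theorem~\ref{thm:protect}}
Define the rejection boundary and its value under complete follow-up by
\[
b(u,g)=(1-u)g+z\sqrt{v(u)},\qquad b(0,g)=g+z\sqrt{v(0)},
\]
and put $a(g)=g+z\sqrt{1+\rho}$. Theorem~\ref{thm:clt} and the portmanteau theorem give
\begin{equation}\label{eq:mar}
\sup_{\cL(u_0)}P\{S>b(U,G)\}\le\amar(v,u_0)\le\sup_{\cL(u_0)}P\{S\ge b(U,G)\}.
\end{equation}
For the sequential case, let $B$ be a standard Brownian motion independent of $G\sim\cN(0,\rho)$, and let $\Xi=\max_{u\le u_0}\{B_{1-u}-b(u,G)\}$. Then
\begin{equation}\label{eq:seq}
P(\Xi>0)\le\aseq(v,u_0)\le P(\Xi\ge0).
\end{equation}
To see the upper bound, list the active-arm outcomes in the order in which they are revealed, followed by the unrevealed ones. This list is still independent and identically distributed, and independent of the control data, so Donsker's theorem applies. For the lower bound, reveal the control arm first, stop as soon as $U_n\le u_0$ and $S_n>b(U_n,G_n)+\epsilon$, and then let $\epsilon\to0$.

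\begin{lemma}\label{lem:line}
For every law in $\cL(1)$ and every $k\ge0$,
\[
P\{S-(1-U)G\ge z\ell_k(U)\}\le\alpha+\phi(z)m(kz).
\]
The right-hand side equals $P\{B_{1-u}-(1-u)G\ge z\ell_k(u)\text{ for some }u\in[0,1]\}$.
\end{lemma}
\begin{proof}
The first event is $\{S\ge a+\kappa U\}$, where $a=a(G)$ and $\kappa=z\ell_k'(0)-G$. Define
\[
h(x,G)=\ind(x\ge a)\{1+e^{-2\kappa(x-a)}\}.
\]
Suppose that $s\ge a+\kappa u$ and $u>0$. For $y>0$, the ratio of the $\cN(s,u)$ densities at $a-y$ and $a+y$ is $e^{-2y(s-a)/u}\le e^{-2\kappa y}$. Integrating over $y$ shows that $h(\cdot,G)$ has mean at least one under $\cN(s,u)$. This also holds when $u=0$. The probability in question is therefore at most $E[h(X,G)]$, where $X=S+\sqrt UN$.

By \eqref{eq:L}, $W=(X-G)/\sqrt{1+\rho}$ is standard normal and $X-a=\sqrt{1+\rho}\,(W-z)$. Given $W$, the variable $G$ is normal with mean $-\rho W/\sqrt{1+\rho}$ and variance $\rho/(1+\rho)$. Thus $E[e^{2G(X-a)}\mid W]=e^{-2\rho z(W-z)}$, and
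\[
E[h(X,G)]=\alpha+E\big[\ind(W\ge z)e^{-(k-1)z(W-z)}\big]=\alpha+\phi(z)m(kz).
\]

For the second claim, recall the Bachelier--L\'evy formula \cite{Lerche1986}: for $c>0$,
\[
P\Big\{\max_{t\le1}(B_t+\kappa t)\ge c\Big\}=\Phi(\kappa-c)+e^{2\kappa c}\Phi(-c-\kappa).
\]
Apply it given $G$, with $c=a+\kappa=z\ell_k(1)>0$. Direct integration shows that the result equals $E[h(X,G)\mid G]$.
\end{proof}

Inequality \eqref{eq:bound} follows from \eqref{eq:mar} and Lemma~\ref{lem:line}. For normal outcomes, Lemma~\ref{lem:ign} shows that $S_n+\sqrt{U_n}N$ is exactly standard normal and independent of the control data. Hence \eqref{eq:L} holds at every sample size. It also holds given $\hat\sigma_0$, which is independent of $G_n$. For $k\ge1$, Lemma~\ref{lem:line} with $z\hat\sigma_0/\sigma$ in place of $z$ bounds the conditional error by $2\Phi(-z\hat\sigma_0/\sigma)$. Its mean is $2P(t_{n_0-1}>z)$, and this proves (a).

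The upper bound in (b) follows from \eqref{eq:bound} because $m(kz)/m(z)\to1/k$. For the lower bound, fix $k'>k$ and choose $\delta\in(0,u_0]$ such that $\sqrt v<\ell_{k'}$ on $(0,\delta]$. The process $\{B_{1-u}-(1-u)G\}/\ell_{k'}(u)$ has variance $v_J(u)/\ell_{k'}(u)^2$. Its largest variance $\tau^2$ on $[\delta,1]$ is below one, since $\sqrt{v_J}\le\ell_0<\ell_{k'}$ there. By the Borell--TIS inequality \cite{Adler2007}, it reaches $z$ on $[\delta,1]$ with probability at most $\exp\{-(z-C)^2/(2\tau^2)\}$ for $z>C$, where $C$ is its expected maximum. This is $o(\alpha)$. The second claim of Lemma~\ref{lem:line} and \eqref{eq:seq} now give
\[
\aseq(v,u_0)\ge\alpha+\phi(z)m(k'z)-o(\alpha).
\]
Letting $k'\downarrow k$ proves (b).

For $v_J$ the same lower bound holds for every $k'>0$, which gives the first claim in (c). Finally, the law of the iterated logarithm at zero shows that $(B_t-tG)/\sqrt{t+\rho t^2}$ is almost surely unbounded above as $t\downarrow0$. Hence $P(\Xi>0)=1$ when $u_0=1$. \qed

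\subsection{Proof of Theorem~\ref{thm:sqrt}}
For some constant $C$ and all small $u$, we have $|b(u,g)-a(g)|\le u(|g|+C)$. We will also use
\begin{equation}\label{eq:dens}
E[\Phi\{-a(G)\}]=\alpha,\qquad E[\phi\{a(G)\}]=\frac{\phi(z)}{\sqrt{1+\rho}},\qquad f=\frac{u_0}{1+\rho}+O(u_0^2).
\end{equation}

\emph{Upper bound under MAR.} Take a law in $\cL(u_0)$ and let $X=S+\sqrt UN$. For almost every $g$, the law of $X$ given $G=g$ is standard normal. Therefore
\[
E\big[\ind(U>0)\,U^{-1/2}\phi\{(x-S)/\sqrt U\}\;\big|\;G=g\big]\le\phi(x)
\]
for almost every $x$. The left-hand side is lower semicontinuous in $x$ by Fatou's lemma, so the inequality holds for every $x$, including $x=a(g)$.

Write $a=a(G)$. If $S\ge b(U,G)$ and $U>0$, then $(S-a)/\sqrt U\ge-\sqrt{u_0}(|G|+C)$, and so
\[
\Phi\{(a-S)/\sqrt U\}\le\sqrt{u_0}\;m\{-\sqrt{u_0}(|G|+C)\}\;U^{-1/2}\phi\{(a-S)/\sqrt U\}.
\]
If $S\ge b(U,G)$ and $U=0$, then $X\ge a$. Splitting according to whether $X\ge a$ gives
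\[
P\{S\ge b(U,G)\}\le\alpha+\sqrt{u_0}\,E\big[m\{-\sqrt{u_0}(|G|+C)\}\,\phi\{a(G)\}\big].
\]
For $x\ge0$, we have $m(-x)\le\sqrt{\pi/2}+x(1+\sqrt{2\pi}\,xe^{x^2/2})$. Together with \eqref{eq:mar} and \eqref{eq:dens}, this gives the required upper bound.

\emph{Lower bound under MAR.} Let $t=1-u_0>0$ and $\epsilon>0$, and put
\[
s(g)=b(u_0,g)+\epsilon,\qquad w(g)=\sqrt{u_0}\,e^{-s(g)^2/(2t)}.
\]
The Cauchy--Schwarz inequality gives $x^2\le s^2/t+(x-s)^2/u_0$. Hence
\[
\phi(x)-w(g)\,u_0^{-1/2}\phi\big[\{x-s(g)\}/\sqrt{u_0}\big]\ge0\quad\text{for all }x.
\]
Given $G=g$, place mass $w(g)$ at $(U,S)=(u_0,s(g))$, and on $\{U=0\}$ give $S$ the density just displayed. This law satisfies \eqref{eq:L}. Applying \eqref{eq:mar} and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:lower}
\amar(v,u_0)\ge\alpha+\sqrt{u_0}\,E\left[e^{-b(u_0,G)^2/(2t)}\,\Phi\left\{\frac{a(G)-b(u_0,G)}{\sqrt{u_0}}\right\}\right].
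\end{equation}
The expectation is $\frac12E[e^{-a(G)^2/2}]+O(\sqrt{u_0})$, which matches the upper bound by \eqref{eq:dens}.

For the jackknife, $v_J(u_0)=t(1+t\rho)$, and the exponential factor in \eqref{eq:lower} has mean $(1+t\rho)^{-1/2}e^{-z^2/2}$. Weighting by this factor makes $G$ normal with mean $-\rho z\sqrt{t/(1+t\rho)}$ and variance $\rho/(1+t\rho)$. Under that law, $a(G)-b(u_0,G)-\sqrt{u_0}N$ is normal with mean $z\sqrt{1+\rho}\,(1-\sqrt{1-f})$ and variance $(1+\rho)f$. This proves \eqref{eq:jack}.

\emph{Sequential mechanisms.} By the reflection principle, $\max_{u\le u_0}B_{1-u}$ has the law of $\sqrt tN+\sqrt{u_0}|N'|$. A Taylor expansion gives
\[
P\Big(\max_{u\le u_0}B_{1-u}\ge x\Big)=\Phi(-x)+\sqrt{2u_0/\pi}\,\phi(x)+O(u_0),
\]
uniformly in $x$. Apply this with $x=a(G)\pm u_0(|G|+C)$, and use \eqref{eq:seq} and \eqref{eq:dens}. \qed

\section{Inference}\label{sec:inference}
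Table~\ref{tab} evaluates the bounds for equal allocation. The entries come from \eqref{eq:bound}, \eqref{eq:jack} and Theorem~\ref{thm:protect}(c), and involve no simulation. The value of 100\% relies on the law of the iterated logarithm and will not be approached at realistic sample sizes.

\begin{table}[ht]
\centering
\caption{Worst-case asymptotic type I error under trial-level MAR, for one visit, a complete control arm, $\rho=1$ and $z=1.96$ (nominal level 2.5\%).}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Largest loss in the active arm & 10\% & 25\% & 50\% & 100\%\\
\hline
Jackknife (lower bound) & 4.4\% & 6.0\% & 8.7\% & 100\%\\
Complete-data variance (upper bound) & 3.5\% & 3.5\% & 3.5\% & 3.5\%\\
Rubin's variance (upper bound) & 3.3\% & 3.3\% & 3.3\% & 3.3\%\\
\hline
\end{tabular}
\end{table}

The bound \eqref{eq:bound} does not involve $u_0$, so it can be used to fix a critical value in advance. With $\rho=1$ we have $k=4$, and $\Phi(-2.07)+\phi(2.07)/8.28<0.025$. In this setting, Rubin's variance with the critical value 2.07 therefore gives an asymptotically valid 2.5\% test under every MAR mechanism. The same holds for the variance $v_H$ suggested in \cite{Yiu2023}, for any $u_0<1$. Both variances have closed forms, so the analysis remains deterministic. For a trial designed to have 80\% power with complete data, raising the critical value from 1.96 to 2.07 requires about 8\% more patients. By Theorem~\ref{thm:protect}(c), no fixed critical value makes the jackknife test valid for all $u_0$.

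\section{Comparison between common and arm-specific regressions}\label{sec:long}
We now allow $M$ visits. Missingness is monotone: a patient who misses a visit misses all later visits. A mechanism can now choose which patients to lose on the basis of their earlier outcomes.

\begin{assumption}[Normal linear model with no treatment effect]\label{a:normal}
In both arms, $Y_{ij}=\bm\beta_j\cdot\bm x_{ij}+\sigma_j\varepsilon_{ij}$, where $\bm x_{ij}=(1,Y_{i1},\ldots,Y_{i,j-1})$, $\sigma_j>0$ and the $\varepsilon_{ij}$ are independent standard normal variables.
\end{assumption}

Let $\bm\beta=(\bm\beta_1,\ldots,\bm\beta_M)$ and $s^2=1/n+1/n_0$. As before, $\sigma^2$ is the variance at the final visit, so the complete-data standard error is $s\sigma$. We consider three CMI estimators of the difference in means at the final visit, each based on one least squares regression per visit or one per visit and arm.
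\begin{itemize}
\item $\hat\theta_{\mathrm{sep}}$ is the J2R estimator of \cite{Yiu2023}. It regresses $Y_{ij}$ on $\bm x_{ij}$ separately in each arm. A dropout's observed deviations from the fitted active-arm means are carried forward with the control slopes and added to the fitted control means.
\item $\hat\theta_{\mathrm{com}}$ uses the same J2R imputation, but regresses $Y_{ij}$ on $(\bm x_{ij},Z_i)$ in both arms together. For monotone data, this is the maximum likelihood fit of an MMRM with a common unstructured covariance matrix \cite{Anderson1957}.
\item $\hat\theta_{\mathrm{null}}$ regresses $Y_{ij}$ on $\bm x_{ij}$ in both arms together, without a treatment term, and imputes the fitted values visit by visit. We use it only as a test statistic.
\end{itemize}
An estimator is set to zero if a regression that it needs cannot be fitted.

\begin{theorem}[Common slopes]\label{thm:long}
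Suppose Assumptions~\ref{a:mar} and~\ref{a:normal} hold, with monotone missingness and with $M$ and $\sigma_1,\ldots,\sigma_M$ fixed. Let $\SE$ be a function of the observed data such that $\SE\ge\{1-o_P(1)\}s\sigma$ for every $\bm\beta$ and every sequence of the mechanisms considered below. Let $\Pi$ be any absolutely continuous distribution for $\bm\beta$.
\begin{enumerate}
\item[(a)] Over mechanisms that leave the control arm complete,
\[
\limsup_{n\to\infty}\ \sup\int P_{\bm\beta}(\hat\theta_{\mathrm{com}}>z\,\SE)\,d\Pi(\bm\beta)\le4\alpha.
\]
\item[(b)] Over mechanisms that may remove data from both arms, but under which at least a fixed positive fraction of all patients completes the trial,
\[
\limsup_{n\to\infty}\ \sup\int P_{\bm\beta}(\hat\theta_{\mathrm{null}}>z\,\SE)\,d\Pi(\bm\beta)\le2\alpha.
\]
\end{enumerate}
\end{theorem}

The condition on $\SE$ says that losing data must not reduce the reported variance below its complete-data value. The distribution $\Pi$ is not used in the analysis, and it may be concentrated on an arbitrarily small fixed neighborhood. The average expresses that a mechanism may use all the observed data, but is not supplied with the exact regression coefficients.

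\begin{proof}
Finite mixtures of nonsingular normal densities are dense in the probability densities for the $L^1$ distance. We may therefore assume that $\Pi$ is normal. Fix any sequence of mechanisms and draw $\bm\beta$ from $\Pi$, independently of the errors. Stochastic orders established for each $\bm\beta$ carry over to the joint law by dominated convergence.

Let $c_i=1/n$ in the active arm and $c_i=-1/n_0$ in the control arm, and let $O_j$ be the set of patients observed at visit $j$. Let $\tilde{\bm\beta}_j$ and $\tilde e_{ij}$ be the coefficients and residuals from the regression without a treatment term. Define
\[
D_j=\sum_ic_i\sigma_j\varepsilon_{ij},\qquad \tilde D_j=\sum_{i\in O_j}c_i\tilde e_{ij}.
\]
The $D_j$ are independent $\cN(0,s^2\sigma_j^2)$ variables and are independent of $\bm\beta$. Let $\lambda_j$ be the coefficient of $\sigma_j\varepsilon_{ij}$ in $Y_{iM}$. It is a polynomial in the slopes, and $\sum_j\lambda_j^2\sigma_j^2=\sigma^2$.

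\emph{Step 1: the fitted slopes are consistent.} With probability tending to one, the smallest eigenvalue of $\sum_{i\in O_j}\bm x_{ij}\bm x_{ij}^T$ is at least a positive multiple of $n$. In (a), this follows from the control arm alone. In (b), let $\eta$ be the fraction that must complete. For small $\epsilon$, we have $P(|\bm e\cdot\bm x_{ij}|\le\epsilon)\le\eta/4$ for all unit vectors $\bm e$. By the uniform law of large numbers for half-spaces, with probability tending to one there are, for every $\bm e$, at least $\eta(n+n_0)/2$ members of $O_j$ with $|\bm e\cdot\bm x_{ij}|>\epsilon$.

Because missingness is monotone, Lemma~\ref{lem:ign} shows that, for fixed $\bm\beta$, the sum of $\varepsilon_{ij}\bm x_{ij}$ over the observed patients in an arm is the conditional mean of the sum over that whole arm. It is therefore $O_P(\sqrt n)$, and $\tilde{\bm\beta}_j$ is consistent. In (a), adding the treatment term amounts to centering the regressors within arms. The centered sums are $O_P(\sqrt{n\log n})$, since $\max_i\|\bm x_{ij}\|=O_P(\sqrt{\log n})$, and the centered Gram matrix is at least that of the control arm. Hence these slopes are consistent too. In each case, the plug-in values $\hat\lambda_j$ converge in probability to $\lambda_j$.

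\emph{Step 2: the conditional law of $(D_j)$.} Apply Lemma~\ref{lem:ign} with $\bm\beta$ regarded as an entry of the data that is never observed. For a monotone pattern, the log-likelihood is quadratic in $\bm\beta$. Given the observed data, $\bm\beta$ is therefore normal, and by Step 1 its mean is $\tilde{\bm\beta}+O_P(1/n)$. The errors at unobserved visits are standard normal and independent of $\bm\beta$. At observed visits, $\sigma_j\varepsilon_{ij}=Y_{ij}-\bm\beta_j\cdot\bm x_{ij}$. Since $\sum_i|c_i|\,\|\bm x_{ij}\|=O_P(1)$, the vector $(D_j)$ is conditionally normal with mean $(D_j^*)$, where $D_j^*=\tilde D_j+O_P(1/n)$. Also, $D_j^*=O_P(s)$ by Jensen's inequality.

\emph{Step 3: a representation of the estimators.} We claim that each estimator has the form
\begin{equation}\label{eq:rep}
\hat\theta=\sum_{j=1}^M\gamma_j\hat\lambda_j\tilde D_j,\qquad 0\le\gamma_1\le\cdots\le\gamma_M\le1+o_P(1),
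\end{equation}
where the $\gamma_j$ depend only on observed data. For $\hat\theta_{\mathrm{null}}$, each completed outcome is its fitted value plus $\ind(i\in O_j)\tilde e_{ij}$. As $\sum_ic_i=0$, solving this recursion gives \eqref{eq:rep} with all $\gamma_j=1$.

For $\hat\theta_{\mathrm{com}}$, let $q$ be the fraction of the active arm that completes. If $q=0$, take all $\gamma_j=0$. Otherwise, let $\hat\delta_j$ be the coefficient of $Z_i$ at visit $j$. Residuals sum to zero within each arm, so imputing from each patient's own arm gives the final difference $\hat\Delta=\sum_j\hat\lambda_j\hat\delta_j$. With common slopes, J2R lowers each imputed final outcome by $\hat\Delta$. Hence $\hat\theta_{\mathrm{com}}=q\hat\Delta$. Put
\[
I_j=\min_{\bm e}\sum_{i\in O_j}(Z_i-\bm e\cdot\bm x_{ij})^2.
\]
Partial regression gives $\hat\delta_j=\sum_{i\in O_j}Z_i\tilde e_{ij}/I_j=\tilde D_j/(s^2I_j)$, so $\gamma_j=q/(s^2I_j)$. Later regressions have fewer rows and more columns. Thus $I_j$ is nonincreasing and $\gamma_j$ is nondecreasing.

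The complete-data Gram matrices of the two arms, divided by the arm sizes, have the same nonsingular limit. Hence there is a random $\kappa=\{1-o_P(1)\}n_0/n$ such that $\sum_{Z_i=0}(\bm e\cdot\bm x_{iM})^2\ge\kappa\sum_{Z_i=1}(\bm e\cdot\bm x_{iM})^2$ for all $\bm e$. Since $(1-y)^2+\kappa y^2\ge\kappa/(1+\kappa)$ for all $y$, summing over the active-arm completers gives
\[
I_M\ge\frac{qn\kappa}{1+\kappa}=\{1-o_P(1)\}\frac q{s^2}.
\]
This proves \eqref{eq:rep}.

\emph{Step 4: reflection.} Given the observed data, $\sum_j\gamma_j\hat\lambda_jD_j$ is at least its conditional mean with probability at least $1/2$. By Steps 1--3,
\[
P(\hat\theta>z\,\SE)\le2P\Big\{\sum_j\gamma_j\lambda_jD_j\ge zs\sigma-o_P(s)\Big\}.
\]
In (b), the sum is $\cN(0,s^2\sigma^2)$ given $\bm\beta$, so the right-hand side tends to $2\alpha$. In (a), summation by parts bounds the sum by $\gamma_M\max(0,\max_l\sum_{j\ge l}\lambda_jD_j)$. L\'evy's inequality states that the largest partial sum of independent symmetric variables reaches a positive level with at most twice the probability that their total does. Applying it given $\bm\beta$, in reverse order of the visits, gives the bound $4\alpha$.
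\end{proof}

With arm-specific slopes, a mechanism can compare the two fitted regressions and act on their difference. No fixed multiple of the complete-data standard error compensates for this.

\begin{theorem}[Arm-specific slopes]\label{thm:sep}
Let $n=n_0$, and fix $u_0\in(0,1/2]$, $K>0$ and $\epsilon>0$. For every sufficiently large $M$, there is a sequence of sequential mechanisms that satisfies Assumption~\ref{a:cap}, removes only final outcomes and does not depend on the model parameters, such that
\[
\liminf_{n\to\infty}P(\hat\theta_{\mathrm{sep}}>Ks\sigma)\ge1-\epsilon
\]
under every model in Assumption~\ref{a:normal} with $\sigma_M^2\ge\sigma^2/2$.
\end{theorem}

\begin{proof}
Let $\bm h_i$ contain the first $M-1$ outcomes of patient $i$, with means $\overline{\bm h}_0$ and $\overline{\bm h}_1$ in the two arms. Let $\bm b$ be the true slope vector at the final visit. Let $\hat{\bm b}_0$ be its least squares estimate in the control arm, and $\hat{\bm b}_1$ its estimate in the first $\lceil n/2\rceil$ active-arm patients. Designate $\lfloor nu_0\rfloor$ of the other active-arm patients in advance. The mechanism omits the final outcome of a designated patient exactly when
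\[
(\hat{\bm b}_0-\hat{\bm b}_1)\cdot(\bm h_i-\overline{\bm h}_0)>0,
\]
and observes everything else. It is sequential.

The imputed value is the final control mean plus $\hat{\bm b}_0\cdot(\bm h_i-\overline{\bm h}_1)$. Let $O$ be the set of active-arm completers, let $\overline\varepsilon_0$ be the control mean of $\varepsilon_{iM}$, and put $\bm d=n^{-1}\sum_{Z_i=1,\,i\notin O}(\bm h_i-\overline{\bm h}_1)$. Since $\sum_{Z_i=1}(\bm h_i-\overline{\bm h}_1)=\bm 0$,
\[
\hat\theta_{\mathrm{sep}}=(1-U_n)\{\bm b\cdot(\overline{\bm h}_1-\overline{\bm h}_0)-\sigma_M\overline\varepsilon_0\}+\frac{\sigma_M}n\sum_{i\in O}\varepsilon_{iM}+(\hat{\bm b}_0-\bm b)\cdot\bm d.
\]
The first term has $L^2$ norm at most $\sqrt2\sigma/\sqrt n$. By Lemma~\ref{lem:ign}, the second has $L^2$ norm at most $\sigma/\sqrt n$. Neither bound depends on $M$.

The mechanism and the last term are unchanged by an invertible affine transformation of $\bm h_i$, so we may take $\bm h_i$ to be standard normal. For fixed $M$, the pair $\sqrt n(\hat{\bm b}_0-\bm b,\hat{\bm b}_1-\bm b)/\sigma_M$ converges in distribution to independent vectors $\bm g_0\sim\cN(\bm 0,I)$ and $\bm g_1\sim\cN(\bm 0,2I)$. The designated patients are independent of the data that define the rule. The conditional law of large numbers therefore gives
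\[
\bm d=u_0\phi(0)\frac{\hat{\bm b}_0-\hat{\bm b}_1}{\|\hat{\bm b}_0-\hat{\bm b}_1\|}+o_P(1).
\]
Thus $\sqrt n(\hat{\bm b}_0-\bm b)\cdot\bm d/\sigma_M$ converges in distribution to $u_0\phi(0)\,\bm g_0\cdot(\bm g_0-\bm g_1)/\|\bm g_0-\bm g_1\|$. The law of this limit does not involve the model parameters. After division by $\sqrt{M-1}$, it tends in probability to $u_0\phi(0)/\sqrt3>0$ as $M\to\infty$. The result follows from $\sigma_M^2\ge\sigma^2/2$ and Chebyshev's inequality for the first two terms.
\end{proof}

\section{Discussion}\label{sec:disc}
In this article, we gave a frequentist reason for preferring a variance that does not shrink when data are lost. Our results do not contradict the validity of the jackknife when patients are independent \cite{Wolbers2022,Yiu2023}. The harmful mechanisms that we construct use accumulating outcome data by treatment arm, and effective blinding makes them implausible. They matter when follow-up can respond to emerging results, for instance in open-label trials or when outcomes are retrieved after unblinding. With one visit, equal allocation and loss confined to the active arm, Rubin's variance then limits the damage to a small factor, which a modest change of critical value removes.

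Theorems~\ref{thm:clt} and~\ref{thm:sqrt} also bear on the meaning of MAR. Mechanisms with no sequential realization were known to exist \cite{Robins1997}. We have shown that the distinction persists in the Gaussian limit, where for small losses it multiplies the worst excess type I error by $\pi/2$. Theorems~\ref{thm:long} and~\ref{thm:sep} reveal a further distinction. SLR with arm-specific slopes and an MMRM with a common covariance matrix gave nearly identical results in \cite{Yiu2023}, but with many visits they can behave very differently under trial-level MAR.

Several limitations remain. The sharp constants are proved for one visit and a complete control arm, and we have not treated baseline covariates. The longitudinal bounds require normal outcomes and monotone missingness. They hold on average over the regression coefficients, and we claim neither a bound at each parameter value nor that the factor four is sharp. Intermittent missingness and longitudinal imputation under copy increments in reference are not covered.

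\end{document}
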